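# Pilot inflation in the iterative plug-in bandwidth: a minimax safeguard against correlated Gaussian residuals

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The iterative plug-in bandwidth selector estimates the second derivative with an inflated bandwidth. We ask how much unmodelled correlation this inflation absorbs, what it costs, and whether the cost can be avoided. We consider kernel regression on the circle with equally spaced data, Gaussian residuals and the Epanechnikov, biweight or triweight kernel. The regression function is arbitrary, and the covariance matrix is only known to have eigenvalues in $[1,\Lambda]$, where $\Lambda\to\infty$ and $\Lambda=o(n^{5/6})$. Risk is divided by the sum of $\Lambda/n$ and the risk of the best bandwidth, bandwidths close to $1/n$ being excluded. The smallest maximal ratio attainable by any estimator is asymptotically $c^*\Lambda^{4/5}$, with $c^*$ explicit. The plug-in iteration attains this value, constant included, if it uses a spectral cut-off pilot, an inflation just above a critical level, and a number of steps growing faster than $\log n$. With the usual optimal kernels it comes within a factor of three. Below the critical inflation the iteration can collapse to near interpolation. The threshold offers an explanation of a discrepancy between the theory and the simulations of Herrmann, Gasser & Kneip (1992).

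*Some key words:* Bandwidth selection; Correlated residuals; Minimax constant; Oracle inequality; Phase transition; Plug-in estimator.

## 1. INTRODUCTION

Suppose that we observe

$$Y_i=g_i+\varepsilon_i\quad(i=1,\ldots,n),\tag{1·1}$$

where $g_i$ is the value of a regression function at $t_i=(i-\frac12)/n$ and the residuals have mean zero and covariance matrix $\Gamma$. We smooth the data with the estimator of Gasser & Müller (1979), using a kernel $W$. For a smooth function $g_0$ and stationary residuals with covariances $\gamma_\nu$, the asymptotically optimal bandwidth is

$$b_A=\Big\{\frac{C_1S}{nC_2^2\int (g_0'')^2}\Big\}^{1/5},\qquad S=\sum_{\nu=-\infty}^\infty\gamma_\nu,\tag{1·2}$$

where $C_1=\int W^2$ and $C_2=\int x^2W(x)\,dx$. Gasser, Kneip & Köhler (1991) estimate $b_A$ iteratively. They start from $1/n$ and at each step estimate $g_0''$ with the current bandwidth multiplied by $n^{1/10}$. Herrmann et al. (1992) extend the method to correlated residuals by inserting an estimator $\hat S_m$ of $S$. For $m=0$ this is the variance estimator of Gasser, Sroka & Jennen-Steinmetz (1986), and the resulting selector is called naive.

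The naive selector presents a puzzle. By Remark 1 of Herrmann et al. (1992) it misses the optimal bandwidth only by the factor $\{E(\hat S_0)/S\}^{1/5}$, and so has the optimal order. Yet in their Table 3 its median integrated squared error falls only from 1·98 to 1·69 as $n$ grows from 25 to 625, while the optimum falls from 1·60 to 0·22. The iteration thus tolerates some misspecification of the noise, but not an unlimited amount. We show that the tolerance is set by the inflation factor, which was introduced for the different purpose of estimating $\int(g_0'')^2$ well.

Later work on correlated residuals includes the block bootstrap and leave-out rules of Hall, Lahiri & Polzehl (1995), the iteration for fractional errors of Beran & Feng (2002), and the bimodal kernels of De Brabanter et al. (2011). These results concern a fixed smooth curve. Loader (1999) argued that plug-in rules oversmooth and miss real features in difficult problems, and Gijbels & Mammen (1998) identified rapid oscillations as the obstacle for local plug-in rules.

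Guarantees for all regression functions are known for penalized least squares (Caron, Dedecker & Michel, 2021; Caron Parte, Dedecker & Michel, 2026). If only a bound $\Lambda$ on the eigenvalues of $\Gamma$ is used, these inequalities charge $\Lambda d/n$ for a model of dimension $d$. They then guarantee a ratio of order $\Lambda$ to the risk of the best projection, with an unspecified constant. We know of no exact minimax value for such a ratio under unknown correlation, and of no oracle inequality over all regression functions for the plug-in iteration.

We obtain both, for Gaussian residuals on the circle, and they match. The oversmoothing criticized by Loader is, in the worst case, a price that every estimator must pay for protection against correlation. A suitably tuned plug-in iteration pays asymptotically no more than this price, and it still estimates $b_A$ consistently for a fixed smooth curve.

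The method and the criterion are defined in § 2, and the theorems are stated in § 3. In § 4 we return to the naive selector. All proofs are in the Appendix.

## 2. DEFINITION OF THE METHOD

We identify a vector in $\mathbb R^n$ with the step function of period one that equals its $i$th entry on $[(i-1)/n,i/n)$, and write $\|\cdot\|$ for the norm of $L^2[0,1]$. For a matrix, $\|\cdot\|$ is the spectral norm. The Fourier coefficients of $Y$, $g$ and $\varepsilon$ are $y_j$, $\theta_j$ and $\xi_j$ $(j\in\mathbb Z)$. With $w(u)=\int W(x)e^{-2\pi iux}dx$, the Gasser–Müller estimator $\hat g_b$ applied to the periodically continued data has coefficients $w(bj)y_j$. Put $\mathrm{ISE}(b)=\|\hat g_b-g\|^2$ and $\mathrm{MISE}(b)=B(b)+V(b)$, where

$$B(b)=\sum_j\{1-w(bj)\}^2|\theta_j|^2,\qquad V(b)=\sum_jw(bj)^2v_j,\qquad v_j=E|\xi_j|^2 .$$

The pilot estimator $\hat g_2(\cdot,h)$ of the second derivative has coefficients $h^{-2}w_2(hj)y_j$, with $w_2$ specified in § 3. Given a noise level $\hat S>0$ and an inflation factor $\rho\ge1$, set $b_0=1/n$ and

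$$b_k=\min\Big[1,\Big\{\frac{C_1\hat S}{nC_2^2\|\hat g_2(\cdot,\rho b_{k-1})\|^2}\Big\}^{1/5}\Big]\quad(k\ge1).\tag{2·1}$$

Apart from the treatment of the boundary, the algorithm of Herrmann et al. (1992) is the case $\rho=n^{1/10}$, $k=11$.

It is more revealing to follow the pilot bandwidths $h_k=\rho b_k$. Define

$$\tilde C=\int w_2^2,\qquad\kappa=\frac{C_1}{C_2^2\tilde C},\qquad\tau=\kappa\rho^5\hat S,\qquad A(h)=\frac{nh}{\tilde C}\sum_jw_2(hj)^2|y_j|^2 .$$

Then (2·1) becomes

$$h_k=\min\{\rho,\Phi(h_{k-1})\},\qquad\Phi(h)=h\{\tau/A(h)\}^{1/5}.\tag{2·2}$$

This form is implicit in the proofs of Herrmann et al. (1992). For pure short-range noise $A(h)$ is close to $S$, so $A(h)$ is the apparent long-run variance at scale $h$. The iteration climbs as long as $A(h)$ is below $\tau$, much as in the method of Lepski, Mammen & Spokoiny (1997). We call $\tau$ the tolerance. It exceeds the stated noise level by the factor $\kappa\rho^5$, which is $\kappa n^{1/2}$ for the original algorithm.

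Let $\mathcal G$ be the set of all covariance matrices with eigenvalues in $[1,\Lambda]$. Stationarity is not required, and the lower limit 1 fixes the unit of measurement. For any estimator $\tilde g$ define the maximal inefficiency

$$\mathcal E(\tilde g)=\sup_{g\in\mathbb R^n,\ \Gamma\in\mathcal G}\ \frac{E\|\tilde g-g\|^2}{\min_{a\le b\le1}\mathrm{MISE}(b)+\Lambda/n}.\tag{2·3}$$

The bandwidth in the denominator may depend on both $g$ and $\Gamma$. The limit $a$ excludes interpolation, and $\Lambda/n$ is the largest possible variance of the sample mean. We write $\mathcal E_0(\tilde g)$ for the same supremum restricted to $\Gamma=I$.

## 3. ASYMPTOTIC RESULTS

We use the following assumptions.

*Assumption* 1. The residuals in (1·1) are jointly Gaussian.

*Assumption* 2. The kernel $W$ is the density proportional to $(1-x^2)_+^\mu$, with $\mu\in\{1,2,3\}$.

*Assumption* 3. Either $w_2$ is the Fourier transform of a symmetric Lipschitz function $W_2$ with support $[-1,1]$, $\int W_2=0$ and $\int x^2W_2(x)\,dx=2$, or $w_2$ is the cut-off $w_2(u)=-4\pi^2u^2\,1(|u|\le1)$.

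*Assumption* 4. As $n\to\infty$, we have $\Lambda\to\infty$, $\Lambda=o(n^{5/6})$, $na\to\infty$ and $a\Lambda\to0$.

The choice $a=n^{-1}\log n$ is always possible. Cut-off pilots were used for bandwidth selection by Chiu (1991). Under Assumption 3 we can fix $u_0,\beta>0$ such that $w_2(u)^2\ge\beta u^4$ for $|u|\le u_0$. Put

$$\chi=\frac{5\tilde C}{2\beta u_0^5},\qquad c^*=4\big(5\pi C_1C_2^{1/2}\big)^{-4/5}.$$

Always $\chi\ge1$, and the cut-off allows $\chi=1$.

The optimal kernels of Gasser, Müller & Mammitzsch (1985) are $W(x)=\frac34(1-x^2)$ and $W_2(x)=\frac{105}{16}(-5x^4+6x^2-1)$. They give $\tilde C=35$, $\kappa=\frac37$ and $c^*\simeq1{\cdot}265$. Here $-w_2(u)/(2\pi u)^2$ is the Fourier transform of the triweight density, which decreases to about $0{\cdot}3761$ on $[0,2/\pi]$. Taking $u_0=2/\pi$ gives $\chi<3{\cdot}8$ and $\chi^{4/5}<3$.

Our first result is an oracle inequality with no condition on the regression function.

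**THEOREM 1.** *Suppose that Assumptions* 1–4 *hold and fix $\eta>0$. Let $\hat S$ be any statistic with $1\le\hat S\le\bar S_n$, for constants $\bar S_n=o(\Lambda)$, and choose $\rho$ so that $\tau=(1+\eta)\Lambda$. For each $\delta>0$ there are $C$ and $n_0$ such that*

$$E\{\mathrm{ISE}(b_k)\}\le(1+\delta)\,c^*(\chi\tau)^{4/5}\min_{a\le b\le1}\mathrm{MISE}(b)+C\Lambda^{6/5}/n$$

*for all $n\ge n_0$, $k\ge C\log n$, $g\in\mathbb R^n$ and $\Gamma\in\mathcal G$.*

The next result applies to all estimators, whether or not they are kernel smoothers.

**THEOREM 2.** *Suppose that Assumptions* 1, 2 *and* 4 *hold. Every sequence of estimators with $\mathcal E(\tilde g)=O(\Lambda^{4/5})$ satisfies*

$$\liminf_{n\to\infty}\Lambda^{-4/5}\mathcal E_0(\tilde g)\ge c^*.$$

Thus an estimator that is protected against correlation must pay for it even when the residuals are independent. Since $\mathcal E_0\le\mathcal E$, the two theorems determine the minimax value.

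**COROLLARY.** *Under Assumptions* 1, 2 *and* 4,

$$\inf_{\tilde g}\mathcal E(\tilde g)=\{c^*+o(1)\}\Lambda^{4/5}.$$

*This value is attained by the selector of Theorem* 1 *with the cut-off pilot, if $k/\log n\to\infty$ and $\eta\to0$ sufficiently slowly.*

We next describe the iteration for a given stationary process, whose law may depend on $n$. Assume that $S>0$ and let $\ell=1+\sum|\nu\gamma_\nu|/S$, a measure of the range of dependence.

**THEOREM 3.** *Suppose that Assumptions* 1–3 *hold, that the residuals are stationary and that $\|\Gamma\|=O(S)$. Let $\hat S$ and $\rho$ be statistics such that $1\le\rho\le\rho_n$ and $\tau/\tau_n\to1$ in probability, for constants $\rho_n$ and $\tau_n$. Let $S/\tau_n\to\lambda\in[0,\infty]$.*

(*a*) *If $\lambda>1$ and $\ell+\rho_n=o(n)$, there is a constant $C$ such that, for every sequence of vectors $g$,*

$$\mathrm{pr}\Big\{\sup_{k\ge0}h_k\le C(\ell+\rho_n)/n\Big\}\to1 .$$

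(*b*) *Suppose that $\lambda<1$ and $\limsup\|\Gamma\|/\tau_n<1$, that $\tau_n$ is bounded away from zero and is $o(n)$, and that $\ell+\rho_n=o(n^{4/5}\tau_n^{1/5})$. Let $g_i=g_0(t_i)$ for a fixed nonconstant function $g_0$ with period one and a continuous second derivative. If $k/\log n\to\infty$, then*

$$b_k=\{(1-\lambda)\hat S/S\}^{1/5}\,b_A\{1+o_p(1)\}.$$

If all $\gamma_\nu\ge0$, then $\|\Gamma\|\le S$, and the conditions on $\|\Gamma\|$ can be omitted. The threshold $\lambda=1$ is analogous to the minimal penalties of Birgé & Massart (2007) and Lacour & Massart (2016). Those break down when the noise level is understated by a constant factor, whereas the plug-in iteration has the margin $\kappa\rho^5$.

*Remark* 1. The minimax selector is also asymptotically optimal in the classical sense. Take a fixed stationary process with $S\ge1$ and $\sum|\nu\gamma_\nu|<\infty$, and a fixed $g_0$ as in Theorem 3(*b*). In Theorem 1 let $\hat S$ be a consistent estimator of $S$, for instance $\hat S_m$ under the conditions of Herrmann et al. (1992, Proposition 1), truncated to $[1,\Lambda^{1/2}]$. Theorem 3(*b*) with $\lambda=0$ then gives $b_k/b_A\to1$ in probability. In contrast, a rule that simply puts $\Lambda$ for $S$ in (1·2) loses a factor of order $\Lambda^{4/5}$ on every such curve.

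*Remark* 2. The requirement $\tau>\Lambda$ in Theorem 1 is sharp. Let $\hat S=1$, $\tau=(1-\eta)\Lambda$, $g=0$ and $\Gamma=\Lambda I$. By Theorem 3(*a*), $b_k\le C/n$ with probability tending to one. Then $\mathrm{ISE}(b_k)\ge\frac14\sum_{|j|\le cn}|\xi_j|^2\ge c'\Lambda$ with probability tending to one, for some $c,c'>0$. The denominator in (2·3) is $O(\Lambda/n)$. So as $\tau$ passes downwards through $\Lambda$, the maximal inefficiency jumps from order $\Lambda^{4/5}$ to order at least $n$.

*Remark* 3. The proofs of Theorems 1 and 3 use normality only to bound moments of quadratic forms. By the inequality of Whittle (1960), they also apply if $\varepsilon$ is $\Gamma^{1/2}$ times a vector of independent standardized variables with uniformly bounded twelfth moments.

## 4. EXAMPLES AND APPLICATIONS

In this section we use the optimal kernels and $\rho=n^{1/10}$, so that $\tau=\frac37n^{1/2}\hat S$. The naive selector takes

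$$\hat S=\hat S_0=\frac{2}{3(n-2)}\sum_{i=2}^{n-1}\big(Y_i-\tfrac12Y_{i-1}-\tfrac12Y_{i+1}\big)^2,$$

whose mean for a linear regression function is $\gamma_0-\frac43\gamma_1+\frac13\gamma_2$. Theorem 3 places the change in its behaviour at

$$S/E(\hat S_0)=\tfrac37n^{1/2}.\tag{4·1}$$

A fixed short-range process eventually falls below this threshold, in agreement with the theory of Herrmann et al. (1992). The sample size needed is, however, about $5{\cdot}4\{S/E(\hat S_0)\}^2$. For autoregressive residuals the transition is abrupt.

**PROPOSITION.** *Let the residuals be Gaussian with $\gamma_\nu=(1-dn^{-1/4})^{|\nu|}$ for a fixed $d>0$, and let $g$ be as in Theorem* 3(*b*). *Use the naive selector with the optimal kernels.*

(*a*) *If $d<\sqrt7$, then $\mathrm{ISE}(b_k)\to1=\gamma_0$ in probability, for every sequence $k=k_n$.*

(*b*) *If $d>\sqrt7$ and $k/\log n\to\infty$, then $\mathrm{ISE}(b_k)=O_p(n^{-1/2})$.*

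In case (*a*) the estimator is asymptotically no better than the raw data, whether the iteration is stopped after eleven steps or continued indefinitely.

The published simulations are consistent with (4·1), if we assume that they used the optimal kernels. Table 2 of Herrmann et al. (1992) has $n=100$, $\gamma_0=1$ and $S=6{\cdot}1$. The threshold is $4{\cdot}3$, and is exceeded provided only that $E(\hat S_0)<1{\cdot}4$. The mean naive bandwidth reported there is 0·015, against an optimum of 0·090. To explain this by the factor $\{E(\hat S_0)/S\}^{1/5}$ alone would require $S/E(\hat S_0)\simeq7800$. Theorem 3(*a*) instead predicts a bandwidth on the scale of the correlation, whatever the regression function.

The same margin determines the cost under independence. Let $\hat S=1$ be the true variance, and apply Theorems 1 and 2 with $\Lambda=\frac37n^{1/2}/(1+\eta)$ and $\eta$ small. For $k/\log n\to\infty$ and large $n$,

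$$0{\cdot}64\,n^{2/5}\le\mathcal E_0(\hat g_{b_k})\le1{\cdot}9\,n^{2/5}.$$

This quantifies the objection of Loader (1999). It also shows how to choose the inflation: state the largest noise level against which protection is wanted, and take $\kappa\rho^5\hat S$ slightly above it.

These conclusions are asymptotic, and we have run no new simulations. The proof of Theorem 1 neglects a term of order $\Lambda^{2/3}$ against $\Lambda^{4/5}$, so the constant $c^*$ may be approached slowly. Theorems 1 and 3(*b*) do not cover a fixed number of steps, and we have not treated boundary kernels.

## APPENDIX

### *Proofs*

Constants $c,C>0$ may change from line to line. They do not depend on $n$, and in the proof of Theorem 1 they do not depend on $g$, $\Gamma$ or $b$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Let $A_g$ and $A_\varepsilon$ be $A$ computed from $g$ and $\varepsilon$, so that $A^{1/2}\le A_g^{1/2}+A_\varepsilon^{1/2}$. Put $e(u)=\min(u^4,u^{-2})$. Assumption 3 gives $w_2^2\le Ce$ and $w_2(u)/u^2\to-4\pi^2$ as $u\to0$.

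For real $f\in L^2[0,1]$ we have $\mathrm{var}(\int f\varepsilon)\le\|\Gamma\|\,\|f\|^2/n$. In particular $v_j\le\|\Gamma\|/n$. If $\Gamma\in\mathcal G$, then also $v_j\ge n^{-1}\mathrm{sinc}^2(j/n)$, where $\mathrm{sinc}\,x=\sin(\pi x)/(\pi x)$.

For an even, piecewise continuous function $q$ with $0\le q\le Ce$, and for $0<x\le1$, put $Q(q,x)=nx\sum q(xj)|\xi_j|^2$. Then $x\sum q(xj)\to\int q$ as $x\to0$. The moment inequality for Gaussian quadratic forms gives

$$EQ(q,x)\le\|\Gamma\|\,x\sum q(xj),\qquad\|Q-EQ\|_6\le C\|\Gamma\|\,x\Big\{\sum q(xj)^2\Big\}^{1/2}\le C\|\Gamma\|x^{1/2}.\tag{A·1}$$

For $0<\delta<1$ let $q^-(u)$ and $q^+(u)/(1+\delta)$ be the infimum and the supremum of $w_2(tu)^2/\tilde C$ over $1\le t\le1+\delta$. By dominated convergence $\int q^\pm\to1$ as $\delta\to0$. Moreover

$$Q(q^-,x)\le A_\varepsilon(h)\le Q(q^+,x)\quad\{x\le h\le(1+\delta)x\}.\tag{A·2}$$

Finally, take bounded nonrandom weights $q_j=q_{-j}\ge0$. Put $m=(\sum q_j|\theta_j|^2)^{1/2}$ and $Z=m^{-1}\sum q_j\bar\theta_j\xi_j$, with $Z=0$ if $m=0$. Then $Z$ is real, $Z^2\le\sum q_j|\xi_j|^2$, and $\sum q_j|y_j|^2=(m+Z)^2+\sum q_j|\xi_j|^2-Z^2$. Hence

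$$m\le\Big(\sum q_j|y_j|^2\Big)^{1/2}+|Z|,\qquad\sum q_j|y_j|^2\ge\sum q_j|\xi_j|^2-Z^2,\qquad EZ^2\le\frac{\|\Gamma\|}{n}\sup_jq_j.\tag{A·3}$$

**LEMMA 1.** *Under Assumption* 2, *let $\phi(u)=\{1-w(u)\}^2/u^4$ and $\bar w(u)=\min(1,|u|^{-\mu-1})$. Let $\Delta(u)$ be the smaller of $1$ and the distance from $u$ to the zeros of $w$.*

(*i*) *On $(0,\infty)$, $\phi$ is nonincreasing and $|\phi'(u)|\le Cu^{-5}$. Its limit at zero is $\phi_0=4\pi^4C_2^2$. Also $c\min(1,u^4)\le\{1-w(u)\}^2\le C\min(1,u^4)$.*

(*ii*) *For all $x>0$, $\int_0^x\{1-w(u)\}^2du\le x$.*

(*iii*) *We have $c\bar w\Delta\le|w|\le C\bar w$, and the number of zeros of $w$ in a unit interval is bounded.*

*Proof of Lemma* 1. The kernel is a mixture of centred uniform densities, so $w$ is a mixture of dilations of $\sigma(z)=z^{-1}\sin z$. The derivative of $\{1-\sigma(z)\}/z^2$ is $-\{2+\cos z-3\sigma(z)\}/z^3$. This is nonpositive for $z>0$, because $z-3\sin z/(2+\cos z)$ vanishes at zero and has derivative $(1-\cos z)^2/(2+\cos z)^2$. Thus $\phi$ is nonincreasing. The rest of (*i*) follows from $w(u)=1-2\pi^2C_2u^2+O(u^4)$, from $w(u)<1$ for $u\ne0$, and from $w(u)\to0$ and the boundedness of $uw'(u)$.

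For (*ii*), Jensen's inequality reduces the claim to $\int_0^z(2\sigma-\sigma^2)\ge0$. The integrand is nonnegative on $[0,\pi]$. For $z\ge\pi$ we have $\int_0^z\sigma\ge\int_0^{2\pi}\sigma>1{\cdot}4$, while $\int_0^\infty\sigma^2=\pi/2$.

For (*iii*), $w(u)$ is a multiple of $u^{-\mu-1/2}J_{\mu+1/2}(2\pi u)$, where $J_{\mu+1/2}$ is the Bessel function, and its zeros are simple. As $u\to\infty$, $u^{\mu+1}w(u)$ and its derivative differ by $O(1/u)$ from a nonzero multiple of $\cos\{2\pi u-\frac12(\mu+1)\pi\}$ and its derivative. □

The next lemma shows that the iteration cannot jump over a scale at which the data carry much energy. Put $F_Y(x)=\sum_{|j|\le x}j^4|y_j|^2$, and define $F$ in the same way from the $\theta_j$.

**LEMMA 2.** *Under Assumption* 3, *if $h\le u_0/x$ then $\Phi(h)^5\le\tilde C\tau/\{n\beta F_Y(x)\}$. Consequently, for every $k$,*

$$F_Y(x)<\frac{2\chi\tau x^5}{5n}\quad\text{whenever}\quad u_0/h_k<x\le u_0/h_0.\tag{A·4}$$

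*Proof of Lemma* 2. For $h\le u_0/x$ we have $A(h)\ge nh^5\beta F_Y(x)/\tilde C$, which is the first claim. If the inequality in (A·4) fails at some $x\le u_0/h_0$, then $\Phi$ maps $(0,u_0/x]$ into itself. This interval contains $h_0$, and therefore every $h_k$. □

**LEMMA 3.** *Suppose that Assumptions* 1–3 *hold, that $\|\Gamma\|\le\Lambda$ and that $\eta>0$. Let $b,M>0$ satisfy $B(b)\le M$, and put $N=nbM$ and $h_g=b\min\{\Lambda/N,(\Lambda/N)^{1/5}\}$. There is a random variable $H\in(0,1]$ with $\mathrm{pr}(H\le x)\le Cx^3$ such that, on the event $\tau\ge(1+\eta)\Lambda$,*

$$h_k\ge c\min(h_g,H)\quad(k\ge C\log n).$$

*The constants depend only on $\eta$ and the kernels.*

*Proof of Lemma* 3. Choose $\zeta>0$ with $\{(1+\zeta)^{1/2}+\zeta^{1/2}\}^2\le1+\frac12\eta$. Choose $\delta$ and $x_0\le1$ so that $x\sum q^+(xj)\le1+\frac12\zeta$ for $x\le x_0$, and put $x_l=x_0(1+\delta)^{-l}$ for $l\ge0$. Let $C'=1+\sup_{x\le1}x\sum e(xj)$. Call $l$ bad if $Q(q^+,x_l)>(1+\zeta)\Lambda$ or $Q(e,x_l)>C'\Lambda$. By (A·1) this has probability at most $Cx_l^3$.

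Let $H=x_l$ for the smallest $l$ such that no $l'\ge l$ is bad. Summing a geometric series gives $\mathrm{pr}(H\le x)\le Cx^3$. By (A·2), and because $e(hj)\le(h/H)^4e(Hj)$ for $h\ge H$,

$$A_\varepsilon(h)\le(1+\zeta)\Lambda\quad(h\le H),\qquad A_\varepsilon(h)\le C\Lambda(h/H)^5\quad(h\ge H).$$

Lemma 1(*i*) gives $w_2(hj)^2\le C\max\{1,(h/b)^4\}\{1-w(bj)\}^2$. Hence

$$A_g(h)\le CN\max\{h/b,(h/b)^5\}\le C\Lambda\max\{h/h_g,(h/h_g)^5\}.$$

Put $h_*=\min(ch_g,H)$, with $c$ so small that $A_g(h)\le\zeta\Lambda$ for $h\le h_*$. For $h\le h_*$ we then have $A(h)\le(1+\frac12\eta)\Lambda$, so $\Phi(h)\ge\alpha h$ for a constant $\alpha>1$. For $h\ge h_*$ we have $A(h)\le C\Lambda(h/h_*)^5$, so $\Phi(h)\ge c'h_*$ for a constant $0<c'\le1$. Since $h_*\le1\le\rho$, induction in (2·2) yields $h_k\ge\min(\alpha^kh_0,c'h_*)$. The lemma follows because $h_0\ge1/n$. □

*Proof of Theorem* 1. Fix $g$, $\Gamma\in\mathcal G$, $b\in[a,1]$ and $0<\delta<1$, and put $M=\mathrm{MISE}(b)$. All terms $o(1)$ are uniform in $g$, $\Gamma$, $b$ and $k$, and $C_\delta$ denotes constants that also depend on $\delta$. The assumptions on $\hat S$ imply that $\rho\le C\Lambda^{1/5}$ and that $\rho$ exceeds a nonrandom sequence tending to infinity.

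We have $V(b)\ge n^{-1}\sum w(bj)^2\mathrm{sinc}^2(j/n)\ge1/n$. For small $b$ we compare this sum with an integral and use $na\to\infty$. For large $n$ this gives

$$\frac{C_1}{nb}\le(1+\delta)V(b)+\frac{C_\delta}{n},\qquad\frac1{nb}\le CM.\tag{A·5}$$

*Step* 1: *the bias.* Define $r$, $J$ and $G$ by

$$\chi\tau=\frac{5C_1r^5}{8\phi_0},\qquad J=\frac1{rb},\qquad G=\frac{r^4}{\phi_0}.$$

Then $r$ is of exact order $\Lambda^{1/5}$, and

$$G=c^*(\chi\tau)^{4/5},\qquad\frac{8\chi\tau J}{5n}=\frac{GC_1}{nb}.\tag{A·6}$$

If $b_k\le rb\rho^{-1/2}$, Lemma 1(*i*) gives $B(b_k)\le C(1+r^4\rho^{-2})B(b)=o(G)M$.

Suppose from now on that $b_k>rb\rho^{-1/2}$, and put $x_*=2u_0/h_k$. For large $n$ we have $x_*\le2u_0J\rho^{-1/2}\le J$. Also $2J\le u_0/h_0$, because $\rho\le Cr$ and $na\to\infty$. Thus the inequality in (A·4) holds throughout $[x_*,2J]$.

Let $G'=r^4/\phi(2/r)=\{1+o(1)\}G$. For $|j|\le2J$, monotonicity of $\phi$ gives $G'\{1-w(bj)\}^2\ge(j/J)^4$. The function $(1-w)^2$ increases near zero and is bounded away from zero elsewhere. So for $|j|>2J$ and large $n$ we have $G'\{1-w(bj)\}^2\ge16\ge\{1-w(b_kj)\}^2$. Define

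$$\psi(x)=\{b_k^4\phi(b_kx)-J^{-4}\}_+ .$$

This function is nonincreasing and vanishes for $x\ge2J$. It satisfies $\psi(0)\le\phi_0b_k^4$ and $-\psi'(x)\le Cx^{-5}$. Therefore

$$B(b_k)-G'B(b)\le\sum_jj^4\psi(|j|)|\theta_j|^2=\int_0^{2J}F(x)\{-\psi'(x)\}\,dx.\tag{A·7}$$

Since $b_kx_*=2u_0/\rho$, inequality (A·4) bounds the integral over $[0,x_*]$ by

$$\phi_0b_k^4F(x_*)\le2\phi_0b_k^4\Big\{F_Y(x_*)+x_*^4\sum_{0<|j|\le J}|\xi_j|^2\Big\}\le C\rho^{-4}\Big(\frac{\tau J}{n}+\sum_{0<|j|\le J}|\xi_j|^2\Big).$$

By (A·5) and (A·6), the last expression has expectation $o(G)M$.

For the remaining integral apply (A·3) with $q_j=j^41(|j|\le x)$. This gives

$$F(x)\le(1+\delta)F_Y(x)+2\delta^{-1}Z(x)^2,$$

where $EZ(x)^2\le x^4\Lambda/n$, and $Z(x)=0$ for $x<1$. The contribution of $Z$ is at most $C\delta^{-1}\int_0^{2J}Z(x)^2x^{-5}dx$. Because $\log_+(2J)\le\delta^2J+C_\delta$, its expectation is at most

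$$C\delta^{-1}(\Lambda/n)\log_+(2J)\le C\delta GM+C_\delta\Lambda/n .$$

Let $x^*=\inf\{x\ge0:\psi(x)=0\}$. By (A·4) and an integration by parts, the contribution of $F_Y$ is at most $1+\delta$ times

$$\frac{2\chi\tau}{n}\int_0^{x^*}x^4\psi(x)\,dx=\frac{2\chi\tau}{n}\int_0^{x^*}\Big[\{1-w(b_kx)\}^2-\frac{x^4}{J^4}\Big]dx\le\frac{2\chi\tau}{n}\Big(x^*-\frac{x^{*5}}{5J^4}\Big)\le\frac{8\chi\tau J}{5n}.$$

Here we used Lemma 1(*ii*) and then maximized over $x^*$. By (A·5) and (A·6) the right-hand side is at most $(1+\delta)GV(b)+C_\delta\Lambda/n$. Collecting the terms of (A·7) in both cases, we obtain for large $n$

$$E\{B(b_k)\}\le(1+C\delta)GM+C_\delta\Lambda/n.\tag{A·8}$$

*Step* 2: *the noise.* Put $U(x)=\sum\bar w(xj)^2|\xi_j|^2$. This is nonincreasing in $x$, and satisfies $U(cx)\le CU(x)$ and $\|U(x)\|_2\le C(\Lambda/n)(1+1/x)$. Take $N$, $h_g$ and $H$ from Lemma 3. Since $\rho\le C\Lambda^{1/5}$, for $k\ge C\log n$ we have

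$$T:=\sum_jw(b_kj)^2|\xi_j|^2\le CU(H\Lambda^{-1/5})+CU(h_g\Lambda^{-1/5}).$$

By the Cauchy–Schwarz inequality,

$$EU(H\Lambda^{-1/5})\le\sum_{l\ge0}\|U(2^{-l-1}\Lambda^{-1/5})\|_2\{\mathrm{pr}(H\le2^{-l})\}^{1/2}\le C\Lambda^{6/5}/n .$$

If $N\ge\Lambda$, then $h_g\Lambda^{-1/5}=\Lambda^{4/5}/(nM)$, and so $EU(h_g\Lambda^{-1/5})\le C\Lambda/n+C\Lambda^{1/5}M$.

If $N<\Lambda$, then $h_g\Lambda^{-1/5}=b/p$ with $p=N^{1/5}$, and $c\le p\le\Lambda^{1/5}$ by (A·5). We split the sum $EU(b/p)=\sum\bar w(bj/p)^2v_j$ in two. The indices with $|w(bj)|\ge\Lambda^{-1/3}\bar w(bj/p)$ contribute at most $\Lambda^{2/3}V(b)$.

For each other index, Lemma 1(*iii*) and the inequality $\bar w(u/p)\le Cp^4\bar w(u)$ give $\Delta(bj)\le Cp^4\Lambda^{-1/3}$. Hence at most $C(1+p^4\Lambda^{-1/3}/b)$ of these indices have $bj$ in a given interval $[l,l+1)$. The suprema of $\bar w(u/p)^2$ over these intervals sum to at most $Cp$. As $p^5/(nb)=M$, these indices contribute at most

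$$C(\Lambda/n)\,p\,(1+p^4\Lambda^{-1/3}/b)\le C\Lambda^{6/5}/n+C\Lambda^{2/3}M .$$

In all cases, therefore,

$$E(T)\le C\Lambda^{2/3}M+C\Lambda^{6/5}/n.\tag{A·9}$$

Finally, $\mathrm{ISE}(b_k)\le(1+\delta)B(b_k)+2\delta^{-1}T$ and $\Lambda^{2/3}=o(G)$. The theorem follows from (A·8) and (A·9) on minimizing over $b$ and renaming $\delta$. □

*Proof of Theorem* 2. We randomize the regression function with a Gaussian prior, as in Pinsker (1980), and choose the prior so that the signal could equally be noise. By Assumption 4 there is a sequence $K$ with

$$K\Lambda^{-4/5}\to\infty,\qquad Ka\Lambda^{1/5}\to0,\qquad K\Lambda^{2/5}/n\to0 .$$

Let $f$ be a smooth even nonzero function with $0\le f\le1$ and support in $[-1,1]$, and put $m_i=\int u^if(u)\,du$. Let $X$ be the centred stationary Gaussian process on the real line with

$$E\{X(t)X(t+x)\}=\frac{\Lambda-1}{n}\int f(u/K)e^{2\pi iux}du .$$

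Its variance is $\sigma_X^2=(\Lambda-1)Km_0/n$. For large $n$ we have $K<n/2$, so the covariance matrix of the $X(t_i)$ has eigenvalues in $[0,\Lambda-1]$. Let $Y_i=X(t_i)+\varepsilon_i^0$, where the $\varepsilon_i^0$ are standard normal, independent of each other and of $X$.

First regard these data as pure noise, so that $g=0$ and $\Gamma\in\mathcal G$. Then $\mathrm{MISE}(1)\le C\Lambda/n$, and hence

$$E\|\tilde g\|^2\le C\,\mathcal E(\tilde g)\Lambda/n=O(\Lambda^{9/5}/n)=o(\sigma_X^2).$$

Now regard the same data as having the random mean $g_i=X(t_i)$ and $\Gamma=I$. Since $E\|g\|^2=\sigma_X^2$, Minkowski's inequality gives

$$E\|\tilde g-g\|^2\ge\{1-o(1)\}\sigma_X^2.\tag{A·10}$$

Take $b=K^{-1}\{C_1/(4\phi_0\Lambda m_4)\}^{1/5}$, which lies in $[a,1]$ for large $n$. Then $V(b)\le\{1+o(1)\}C_1/(nb)$. Let $\bar X$ be the periodic continuation of $X$ from $[0,1)$. For $t\in[b,1-b]$, the smoothing bias of $\bar X$ at $t$ has mean square

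$$\frac{\Lambda-1}{n}\int\{1-w(bu)\}^2f(u/K)\,du\le\frac{\phi_0b^4\Lambda K^5m_4}{n}=\frac{C_1}{4nb}.$$

The remaining values of $t$ contribute at most $8b\sigma_X^2$ to the integrated squared bias. Also $E\|g-\bar X\|^2\le C(K/n)^2\sigma_X^2$. By the choice of $K$, these two quantities and $\Lambda/n$ are all $o\{1/(nb)\}$. Averaging the definition of $\mathcal E_0$ over $X$ now gives

$$E\|\tilde g-g\|^2\le\mathcal E_0(\tilde g)\{1+o(1)\}\frac{5C_1}{4nb}.$$

Together with (A·10) this shows that

$$\liminf\Lambda^{-4/5}\mathcal E_0(\tilde g)\ge\tfrac45\,m_0\,C_1^{-4/5}(4\phi_0m_4)^{-1/5}.$$

Let $f$ tend to the indicator of $[-1,1]$. Then $m_0\to2$ and $m_4\to\frac25$, and the right-hand side tends to $\{8/(5C_1)\}^{4/5}\phi_0^{-1/5}=c^*$. □

*Proof of the Corollary.* Theorem 1 with $\chi=1$ gives $\limsup\Lambda^{-4/5}\mathcal E(\hat g_{b_k})\le c^*(1+\eta)^{4/5}$ for each fixed $\eta$. A diagonal argument lets $\eta$ tend to zero. Theorem 2, applied to estimators that nearly minimize $\mathcal E$, gives the lower bound. □

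*Proof of Theorem* 3. Under stationarity,

$$nv_j=\mathrm{sinc}^2(j/n)\sum_\nu(1-|\nu|/n)_+\gamma_\nu\cos(2\pi j\nu/n).$$

Hence, for $j\ne0$,

$$|nv_j-S|\le CS\min(1,\ell|j|/n)\le CS(\ell|j|/n)^{1/2}.$$

With (A·1) this shows that, for fixed $q$ and $x\to0$,

$$\Big|Q(q,x)/S-\int q\Big|\le C\{\ell/(nx)\}^{1/2}+o_p(1).\tag{A·11}$$

(*a*) Let $x=L(\ell+\rho_n)/n$ with a constant $L\ge1$, so that $h_0\le x$ and $x\to0$. Put $C_*=(2\chi)^{1/5}$, and cover $[x,C_*x]$ by finitely many intervals $[x',(1+\delta)x']$ with $x'\ge x$. By the second inequality in (A·3), on each of them

$$A(h)\ge nx'\sum q^-(x'j)|y_j|^2\ge Q(q^-,x')-O_p(Sx).$$

Take $\delta$ small and then $L$ large. Since $\lambda>1$, (A·11) shows that, with probability tending to one, $A(h)>\tau$ and thus $\Phi(h)<h$ throughout $[x,C_*x]$.

The same argument with $q(u)=u^41(|u|\le u_0)$ shows that $nx^5F_Y(u_0/x)\ge\frac15u_0^5\tau$ with probability tending to one, if $L$ is large. Lemma 2 then gives $\Phi(h)^5\le2\chi x^5$ for $h\le x$. So $\Phi$ maps $(0,C_*x]$ into itself, which proves (*a*).

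(*b*) Put $\bar h=(\tau_n/n)^{1/5}$ and $D=\int(g_0'')^2$, and let $\theta_j^0$ be the Fourier coefficients of $g_0$. The assumptions give $\bar h\to0$, $\ell+\rho_n=o(n\bar h)$, and $\|g-g_0\|\le C/n=o(\bar h^2)$.

We first confine the iterates. Apply Lemma 3 with $\Lambda=\tau_n/(1+2\eta)$ for a small $\eta$, and with $b=\bar h$ and $M=C\bar h^4$. Then $h_g\ge c\bar h$, and $H\ge\bar h$ with probability tending to one. Next, $F_Y(c/\bar h)$ is bounded away from zero with probability tending to one, because $y_j\to\theta_j^0\ne0$ in probability for some $j\neq0$. For small $c$ the inequality in (A·4) therefore fails at $x=c/\bar h$, which bounds all iterates from above. With probability tending to one, then,

$$c\bar h\le h_k\le C\bar h\quad\text{for all }k\ge C\log n,$$

and the upper limit $\rho$ in (2·2) is not reached.

We now approximate $A$ uniformly on $[c\bar h,C\bar h]$. By (A·2) and (A·11), $A_\varepsilon(h)/\tau=\lambda+o_p(1)$. By dominated convergence, $A_{g_0}(h)=nh^5\{D+o(1)\}/\tilde C$. Replacing $g$ by $g_0$ changes $A^{1/2}$ by $o(\tau_n^{1/2})$.

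For the cross term between $g_0$ and $\varepsilon$, split the sum at $|j|=\bar h^{-1/2}$. The lower frequencies contribute $O_p(S\bar h^{5/2})=o_p(\tau_n)$ to $A_\varepsilon$. The higher ones contribute $o(\tau_n)$ to $A_{g_0}$, since $\sum j^4|\theta_j^0|^2<\infty$. The Cauchy–Schwarz inequality, applied to each part, shows that the cross term is $o_p(\tau_n)$.

Thus $A(h)/\tau=z+\lambda+o_p(1)$ uniformly, where $z=nh^5D/(\tilde C\tau)$. Let $z_k$ correspond to $h_k$. Then (2·2) becomes

$$z_{k+1}^{-1}=1+\lambda z_k^{-1}+o_p(1),$$

uniformly for $k\ge C\log n$, and $z_k^{-1}$ is bounded in this range. Since $\lambda<1$ and $k/\log n\to\infty$, it follows that $z_k\to1-\lambda$ in probability. Finally, $z_k=(b_k/b_A)^5S/\hat S$. □

*Proof of the Proposition.* Here $S\sim2n^{1/4}/d$, $\|\Gamma\|\le S$, and $\ell$ is of order $n^{1/4}$. The second differences of the residuals have a spectral density bounded by $Cn^{-1/4}$, and those of $g$ are $O(n^{-2})$. Hence $E(\hat S_0)\sim\frac23dn^{-1/4}$ and $\hat S_0/E(\hat S_0)\to1$ in probability. Theorem 3 applies with $\tau_n=\frac27dn^{1/4}$ and $\lambda=7/d^2$.

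If $d>\sqrt7$, then $b_k$ is of exact order $n^{-1/4}$ in probability. It follows that $B(b_k)=O_p(n^{-1})$. By the monotonicity of $U$, the noise term is $O_p(Sn^{-3/4})=O_p(n^{-1/2})$.

If $d<\sqrt7$, then $\sup_kb_k\le b:=Cn^{-17/20}$ with probability tending to one. On this event Lemma 1(*i*) gives $\|\hat g_{b_k}-Y\|^2\le C\|\hat g_b-Y\|^2$. Moreover

$$E\|\hat g_b-Y\|^2\le\sup_{|x|\le b}E\|Y(\cdot+x)-Y\|^2\to0,$$

because $nb=o(n^{1/4})$. Since $\mathrm{var}(\|\varepsilon\|^2)\le CS/n$, we have $\|Y-g\|^2\to1$ in probability, and the result follows. □
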